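\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Dkl}{\mathcal{D}_{\rm KL}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Tf}{\mathfrak{T}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{proposition}{Proposition}

\title{Greedy inference with lazy maps:\\ a short convergence proof and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Brennan, Bigoni, Zahm, Spantini and Marzouk that greedy compositions of lazy maps push a Gaussian forward to distributions converging weakly to the posterior. The theorem cannot be proved at its stated strength, because it is false: for every rank $2\le r<d$ we give an explicit smooth posterior and a sequence of exactly optimal smooth layers for which convergence fails. We then give a short proof of a corrected statement. One variational formula, used twice, shows that the \emph{pullbacks} of the posterior converge weakly to the Gaussian, for every rank and with an explicit error bound. We deduce that the pushforwards converge to the posterior, even in Kullback--Leibler divergence, unless the algorithm's trace diagnostic tends to infinity. Whether this proviso is needed for rank one remains open.
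\end{abstract}

\section{Introduction}

A posterior distribution $\pi$ on $\R^d$ can be sampled by applying a suitable invertible map $T$ to draws from the standard Gaussian $\rho$. There are two ways to judge such a map. One can compare the pushforward $T_\sharp\rho$ with $\pi$, or the pullback $T^\sharp\pi=(T^{-1})_\sharp\pi$ with $\rho$. The two comparisons agree in Kullback--Leibler (KL) divergence and in total variation. They need not agree in the weak topology.

Greedy constructions that correct one low-dimensional marginal at a time originate in projection pursuit \cite{huber,friedman}. For iterative Gaussianization, Chen and Gopinath \cite{chen} and Meng et al.\ \cite{meng} adapt an argument of Huber \cite{huber} to obtain weak convergence of the pullbacks. Recent analyses of coupling flows \cite{draxler} and rotated mean-field inference \cite{chenliu} show that the improvement available from one more layer tends to zero. The main convergence theorem of Brennan et al.\ \cite[Proposition~3]{lazy} concerns the pushforwards instead. Its proof relies on a characterization of the densities that a lazy map can produce, a formula for the optimal one, a decomposition of the KL divergence, and \cite[Proposition~14.2]{huber}. These give weak convergence of the pullbacks. The last sentence of the proof then passes to the pushforwards without further argument.

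Here we shorten the valid part of that proof, show that the last step and the theorem itself fail in general, and supply a replacement. Two ideas are involved.

First, there is no need to know what the optimal layer is. It does at least as well as any exponential tilt of $\rho$ in the active subspace, and tilting by a cosine controls the characteristic function. The outline, a telescoping sum followed by a Cram\'er--Wold argument, is still Huber's. The comparison with tilts replaces all four ingredients listed above by a few lines of computation.

Second, optimal layers of rank $r\ge2$ are far from unique: each can be composed with any diffeomorphism of the active coordinates that preserves the Gaussian. We use this freedom to hide the remaining error from all $r$-dimensional marginals at once, so that the algorithm stalls away from $\pi$.

\paragraph{Preliminaries.}
We identify distributions with their densities. The standard Gaussian on $\R^r$ is $\rho_r$, and $\phi$ and $\Phi$ are the univariate density and distribution function. We write $\widehat\mu$ for the characteristic function of $\mu$ and $W_2$ for the quadratic Wasserstein distance. Throughout, $\Dkl(\pi\|\rho)<\infty$, as is implicit in the proof in \cite{lazy}.\footnote{Otherwise the problem degenerates. If $\pi$ is a product of Cauchy laws and $r<d$, every lazy map has infinite loss and every marginal has infinite divergence, so identity layers satisfy all the hypotheses.} We use the chain rule, convexity and data processing for $\Dkl$, Pinsker's inequality $\|\mu-\nu\|_{L^1}\le\sqrt{2\Dkl(\mu\|\nu)}$, and the Donsker--Varadhan formula \cite{dv}
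\begin{equation}\label{eq:dv}
 \Dkl(\nu\|\rho_r)=\sup_\psi\Big\{\int\psi\dd\nu-\log\int e^{\psi}\dd\rho_r\Big\}.
\end{equation}
The supremum is over bounded Borel functions or, equivalently by bounded approximation, over $C_c^\infty(\R^r)$.

We treat one layer in \S\ref{sec:one} and compositions in \S\ref{sec:deep}. The counterexample is in \S\ref{sec:counter}. The convergence proofs occupy Appendices \ref{pf:one}--\ref{pf:forward}. Apart from the classical construction of triangular maps, the rest of the appendix serves only the counterexample.

\section{Lazy maps and exponential tilts}\label{sec:one}

Fix $1\le r\le d$, and split an orthogonal matrix as $U=[U_r\;U_\perp]$, where $U_r$ has $r$ columns. Following \cite{lazy}, the class $\Tc_r(U)$ of \emph{lazy maps} consists of the maps
\[
 T(z,y)=U_r\tau(z)+U_\perp y,\qquad (z,y)\in\R^r\times\R^{d-r},
\]
with $\tau$ a diffeomorphism of $\R^r$. For $0<t\le1$, we call $T$ a \emph{$t$-greedy layer} for a distribution $\mu$ if it minimizes $\Dkl(\mu\|T_\sharp\rho)$ over $\Tc_r(U)$ for some $U$ satisfying
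\begin{equation}\label{eq:greedy}
 \Dkl\big((U_r^\top)_\sharp\mu\,\|\,\rho_r\big)\ \ge\ t\sup_{V\text{ orthogonal}}\Dkl\big((V_r^\top)_\sharp\mu\,\|\,\rho_r\big).
\end{equation}

For bounded $g$, replacing $\rho$ by the density proportional to $e^g\rho$ lowers $\Dkl(\mu\|\rho)$ by exactly
\[
 J_\mu(g)=\int g\dd\mu-\log\int e^g\dd\rho .
\]
A greedy layer secures a fraction $t$ of this gain for every \emph{ridge function}, that is, every Borel function of a single linear form.

\begin{proposition}[Gain of one layer]\label{prop:one}
Let $\Dkl(\mu\|\rho)<\infty$ and let $T$ be a $t$-greedy layer for $\mu$. Then every bounded ridge function $g$ satisfies
\[
 t\,J_\mu(g)\le \Dkl(\mu\|\rho)-\Dkl(T^\sharp\mu\|\rho).
\]
\end{proposition}

See Appendix \ref{pf:one} for the proof. Our convergence results use no other property of the layers.

\section{Convergence of deeply lazy maps}\label{sec:deep}

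A \emph{$t$-greedy run} for $\pi=\pi_0$ is a sequence $T_1,T_2,\dots$ in which $T_\ell$ is a $t$-greedy layer for $\pi_{\ell-1}$. Here and below,
\[
 \Tf_\ell=T_1\circ\dots\circ T_\ell,\qquad \pi_\ell=\Tf_\ell^\sharp\pi,\qquad q_\ell=(\Tf_\ell)_\sharp\rho .
\]
These are the hypotheses of \cite[Proposition~3]{lazy}, which asserts that $q_\ell\to\pi$ weakly along every such run. With no further assumption we have the following.

\begin{proposition}[Convergence of the pullbacks]\label{prop:back}
Along every $t$-greedy run,
\[
 \sum_{\ell\ge0}\ \sup_{\xi\in\R^d}\big|\widehat\pi_\ell(\xi)-\widehat\rho(\xi)\big|^2\le\frac2t\,\Dkl(\pi\|\rho).
\]
In particular, $\pi_\ell$ converges weakly to $\rho$.
\end{proposition}

Appendix \ref{pf:back} obtains this by taking $g$ to be a cosine in Proposition \ref{prop:one}.

To see why the pushforwards need more, write
\[
 \int F\dd\pi-\int F\dd q_\ell=\int F\circ\Tf_\ell\dd\pi_\ell-\int F\circ\Tf_\ell\dd\rho .
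\]
The test function on the right changes with $\ell$, and it may oscillate in step with $\pi_\ell/\rho$. Such oscillation is detected by a quantity that the algorithm of \cite{lazy} already monitors, the \emph{trace diagnostic} $\frac12\trace(H_\ell)$, where
\[
 \trace(H_\ell)=\int\Big|\nabla\log\frac{\pi_\ell}{\rho}\Big|^2\dd\pi_\ell .
\]
As usual, this means $4\int|\nabla\sqrt{\pi_\ell/\rho}\,|^2\dd\rho$ with a weak gradient, and it is $+\infty$ if there is no such gradient.

\begin{proposition}[Convergence of the pushforwards]\label{prop:forward}
Along every $t$-greedy run, $W_2(\pi_\ell,\rho)\to0$ and
\begin{equation}\label{eq:hwi}
 \Dkl(\pi\|q_\ell)\le W_2(\pi_\ell,\rho)\sqrt{\trace(H_\ell)}.
\end{equation}
Unless $\trace(H_\ell)\to\infty$, we have $\Dkl(\pi\|q_\ell)\to0$, and hence $q_\ell\to\pi$ in total variation and weakly.
\end{proposition}

The proof is in Appendix \ref{pf:forward}. Inequality \eqref{eq:hwi} is the Gaussian case of the HWI inequality of Otto and Villani \cite{ov}, and we include its short derivation.

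The bound $\Dkl(\pi\|q_\ell)\le\frac12\trace(H_\ell)$ of \cite{lazy} certifies convergence when the diagnostic tends to zero. For a greedy run, a bounded subsequence is enough. This is automatic for a Gaussian target with affine layers, since $\Dkl(\pi_\ell\|\rho)\le\Dkl(\pi\|\rho)$ then bounds the mean, covariance and inverse covariance of $\pi_\ell$. Weak convergence also holds whenever the maps $\Tf_\ell$ are uniformly Lipschitz, because $W_2(\pi,q_\ell)\le\Lip(\Tf_\ell)\,W_2(\pi_\ell,\rho)$.

\section{A counterexample}\label{sec:counter}

The proviso in Proposition \ref{prop:forward} cannot be dropped, even for the ideal algorithm $t=1$ and a smooth likelihood bounded above and away from zero.

\begin{proposition}[Failure of weak convergence]\label{prop:counter}
Let $2\le r<d$, and put
\[
 c(x)=\cos\big(100\,(x_1^2+\dots+x_{r+1}^2)\big),\qquad \pi(x)\propto(2+c(x))\,\rho(x).
\]
There is a $1$-greedy run for $\pi$, consisting of $C^\infty$ diffeomorphisms, such that
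\[
 \int c\dd\pi-\int c\dd q_\ell\ge\frac1{10}\qquad\text{for all }\ell .
\]
Thus $q_\ell$ does not converge weakly to $\pi$, and \cite[Proposition~3]{lazy} is false as stated.
\end{proposition}

We prove this in Appendix \ref{pf:counter}. The essential case is $d=r+1$. The target is far from $\rho$, but its marginals on hyperplanes are all nearly Gaussian, so the first layer changes the approximation very little. The next proposition lets us keep the marginals nearly Gaussian at every later step.

For a unit vector $w$, let
\[
 P_wF(x)=\int_\R F(x+sw)\,\phi(s+w\cdot x)\dd s .
\]
This is the conditional expectation under $\rho$ given the projection onto $w^\perp$. In particular, the marginal of $f\rho$ on $w^\perp$ has density $P_wf$ relative to the Gaussian.

\begin{proposition}[Hiding dependence]\label{prop:hide}
Let $r\ge2$ and $d=r+1$. Let $h$ be bounded and continuous on $\R^r\times\R$, with $\int h(z,y)\rho_r(z)\dd z=0$ for all $y$ and $\int h(z,y)\phi(y)\dd y=0$ for all $z$. For every $\eta>0$ there is a $\rho_r$-preserving $C^\infty$ diffeomorphism $S$ of $\R^r$, equal to the identity outside a compact set, such that $h_S(z,y)=h(S(z),y)$ satisfies
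\[
 \sup_{|w|=1}\|P_wh_S\|_{L^2(\rho)}<\eta .
\]
\end{proposition}

The proof is in Appendix \ref{pf:hide}. The delicate point is uniformity in $w$. If $h_S$ oscillated in $z$ at a single large frequency $N$, a hyperplane tilted by about $1/N$ could still detect it. We therefore use the phase $\exp(n|z|^2)$. Its frequency varies so quickly with $|z|$ that any given tilt resonates only on a thin shell.

\section{Conclusions}

Comparison with exponential tilts gives a short proof that greedy lazy maps Gaussianize the posterior in the weak sense. Convergence of the generated distributions is a separate matter. It holds in KL divergence unless the trace diagnostic diverges, and it can fail even weakly for each $2\le r<d$. Our counterexample depends on the freedom to choose among optimal layers. It does not decide whether the pushforwards always converge when $r=1$, or when every $\tau$ is required to be the monotone triangular map or the Brenier map. We leave these questions open.

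\section*{Broader Impact}

This work is theoretical and does not question the experiments in \cite{lazy}. It does show that nearly Gaussian marginals of a pullback are not, on their own, a certificate of an accurate posterior approximation.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:one}}\label{pf:one}

Let $\psi\in C_c^\infty(\R^r)$. The triangular map $\tau$ from $\rho_r$ to the density proportional to $e^\psi\rho_r$ is a diffeomorphism (Appendix \ref{app:tri}). The associated $T'\in\Tc_r(U)$ has $T'_\sharp\rho\propto e^{\psi\circ U_r^\top}\rho$. By minimality of $T$,
\[
 \Dkl(T^\sharp\mu\|\rho)=\Dkl(\mu\|T_\sharp\rho)\le\Dkl(\mu\|T'_\sharp\rho)=\Dkl(\mu\|\rho)-J_\mu(\psi\circ U_r^\top).
\]
Since $r\ge1$, the ridge function $g$ is a function of $V_r^\top x$ for some orthogonal $V$. Take the supremum over $\psi$, and apply \eqref{eq:dv}, then \eqref{eq:greedy}, then \eqref{eq:dv} again:
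\[
 \Dkl(\mu\|\rho)-\Dkl(T^\sharp\mu\|\rho)\ge\Dkl\big((U_r^\top)_\sharp\mu\|\rho_r\big)\ge t\,\Dkl\big((V_r^\top)_\sharp\mu\|\rho_r\big)\ge t\,J_\mu(g).\tag*{$\square$}
\]

\subsection{Proof of Proposition \ref{prop:back}}\label{pf:back}

Put $\Delta_\ell=\big(\Dkl(\pi_\ell\|\rho)-\Dkl(\pi_{\ell+1}\|\rho)\big)/t$. Proposition \ref{prop:one} with $g=0$ shows inductively that these divergences are finite and $\Delta_\ell\ge0$. By telescoping, $\sum_\ell\Delta_\ell\le\Dkl(\pi\|\rho)/t$.

Fix $\ell$ and $\xi$, and let $a=|\widehat\pi_\ell(\xi)-\widehat\rho(\xi)|$. Choose the phase of $g(x)=\cos(\xi\cdot x+\theta)$ so that $\int g\dd\pi_\ell-\int g\dd\rho=a$. The second derivative of $s\mapsto\log\int e^{sg}\dd\rho$ is a variance of $g$, hence at most $1$. So $\log\int e^{ag}\dd\rho\le a\int g\dd\rho+a^2/2$, and Proposition \ref{prop:one} gives
\[
 \Delta_\ell\ge J_{\pi_\ell}(ag)\ge a^2/2 .
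\]
Take the supremum over $\xi$ and sum over $\ell$. Weak convergence follows from L\'evy's continuity theorem.\qed

\subsection{Proof of Proposition \ref{prop:forward}}\label{pf:forward}

Apply Proposition \ref{prop:one} to $g=a\min(x_i^2,M)$ with $0<a<\frac12$, and let $M\to\infty$. This gives
\[
 a\int x_i^2\dd\pi_\ell\le\Delta_\ell-\tfrac12\log(1-2a).
\]
Letting $\ell\to\infty$ and then $a\to0$, we get $\limsup_\ell\int|x|^2\dd\pi_\ell\le d=\int|x|^2\dd\rho$. Weak convergence together with this moment bound is equivalent to $W_2(\pi_\ell,\rho)\to0$ \cite[Definition~6.8 and Theorem~6.9]{villani}.

We derive \eqref{eq:hwi} by a version of the known smoothing argument; compare \cite{bgl}. Assume $\trace(H_\ell)<\infty$. Couple $X\sim\pi_\ell$ and $X'\sim\rho$ optimally, and add independent $\mathcal N(0,sI_d)$ noise to obtain $Y$ and $Y'$. By convexity, the divergence of the law of $Y$ from that of $Y'$ is at most $\Ex|X-X'|^2/(2s)$.

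The law $\gamma_y$ of $X'$ given $Y'=y$ is Gaussian with covariance at most $sI_d$. The law $\nu_y$ of $X$ given $Y=y$ is proportional to $(\pi_\ell/\rho)\gamma_y$. Hence the Gaussian logarithmic Sobolev inequality \cite{gross} reads $\Dkl(\nu_y\|\gamma_y)\le\frac s2\int|\nabla\log(\pi_\ell/\rho)|^2\dd\nu_y$. The chain rule for $(X,Y)$ and $(X',Y')$ now gives
\[
 \Dkl(\pi\|q_\ell)=\Dkl(\pi_\ell\|\rho)\le\frac{W_2(\pi_\ell,\rho)^2}{2s}+\frac s2\trace(H_\ell).
\]
Optimizing over $s$ yields \eqref{eq:hwi}. If $\trace(H_\ell)$ has a bounded subsequence, then $\Dkl(\pi\|q_\ell)$ tends to zero along it. Being nonincreasing, the whole sequence tends to zero. Pinsker's inequality gives the rest.\qed

\subsection{Proof of Proposition \ref{prop:counter}}\label{pf:counter}

Suppose first that $d=r+1$. Call a smooth map \emph{tame} if it and each of its derivatives grow at most polynomially. Call $f$ \emph{admissible} if it is tame, lies between two positive constants, and has Gaussian integral $1$. Tameness is preserved by products, by composition, by Gaussian integration in some of the variables, and by division by an admissible function.

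Write $\Ent f=\int f\log f\dd\rho$, and let $Q_w$ be conditional expectation under $\rho$ given $w\cdot x$. For $w'\perp w$ we have $Q_w=Q_wP_{w'}$. By Jensen's inequality, for $F\in L^2(\rho)$ and admissible $f$,
\begin{equation}\label{eq:line}
 \|Q_wF\|_{L^2(\rho)}\le\sup_{w'}\|P_{w'}F\|_{L^2(\rho)},\qquad \Ent Q_wf\le\sup_{w'}\Ent P_{w'}f .
\end{equation}
Moreover, $(P_wf)(Q_wf)\rho$ is a probability density, so
\begin{equation}\label{eq:super}
 \Ent f-\Ent P_wf-\Ent Q_wf=\Dkl\big(f\rho\,\|\,(P_wf)(Q_wf)\rho\big)\ge0 .
\end{equation}

\paragraph{The run.}
Fix $\varepsilon_\ell>0$ with $\sum_{\ell\ge1}\sqrt{2\varepsilon_\ell}\le0.01$. Suppose that $f_{\ell-1}=\pi_{\ell-1}/\rho$ is admissible, as $f_0$ is. The function $w\mapsto\Ent P_wf_{\ell-1}$ is continuous on the sphere by dominated convergence. Let $w_\ell$ maximize it, and let $U^\ell$ be orthogonal with last column $w_\ell$. Then \eqref{eq:greedy} holds with $t=1$. Put
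\[
 R_\ell=\Ent P_{w_\ell}f_{\ell-1},\qquad b_\ell=\Ent Q_{w_\ell}f_{\ell-1}.
\]

By Proposition \ref{prop:tame} in Appendix \ref{app:tri}, a tame diffeomorphism $\tau$ pushes $\rho_r$ to the marginal $\nu=(U_r^{\ell\top})_\sharp\pi_{\ell-1}$. Let $T\in\Tc_r(U^\ell)$ be the associated lazy map. By the chain rule, the loss of a member of $\Tc_r(U^\ell)$ built from $\tau'$ is $\Dkl(\nu\|\tau'_\sharp\rho_r)$ plus a term independent of $\tau'$. Hence $T$ is a minimizer.

We have $T_\sharp\rho=(P_{w_\ell}f_{\ell-1})\rho$, so $T^\sharp\pi_{\ell-1}=\tilde f\rho$ with
\[
 \tilde f=\frac{f_{\ell-1}}{P_{w_\ell}f_{\ell-1}}\circ T,
\]
which is admissible. Under $\tilde f\rho$, the variable $z$ has law $\rho_r$, and $y$ has the law of $w_\ell\cdot x$ under $\pi_{\ell-1}$. Thus $g(y)=\int\tilde f(z,y)\rho_r(z)\dd z$, viewed as a function on $\R^d$, has $\Ent g=b_\ell$. Also, $h=\tilde f-g$ satisfies the hypotheses of Proposition \ref{prop:hide}.

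Let $L>0$ be a Lipschitz constant of $u\log u$ on $[\inf\tilde f,\sup\tilde f]$. Take $S$ from Proposition \ref{prop:hide} with $\eta=\varepsilon_\ell/(2L)$, and define
\[
 T_\ell(z,y)=T(S(z),y).
\]
Then $T_\ell\in\Tc_r(U^\ell)$ and $(T_\ell)_\sharp\rho=T_\sharp\rho$, so $T_\ell$ is a $1$-greedy layer. The new ratio $f_\ell(z,y)=\tilde f(S(z),y)$ is admissible, and the construction continues.

\paragraph{The run stalls.}
We have $f_\ell=g+h_S$. All conditional expectations of $f_\ell$ and $g$ take values in $[\inf\tilde f,\sup\tilde f]$. By the choice of $S$, \eqref{eq:line} and \eqref{eq:super}, every unit $w$ satisfies
\[
 \Ent P_wf_\ell+\Ent Q_wf_\ell\le\Ent P_wg+\Ent Q_wg+2L\eta\le b_\ell+\varepsilon_\ell .
\]
Taking $w=w_{\ell+1}$ gives
\begin{equation}\label{eq:rec}
 R_{\ell+1}+b_{\ell+1}\le b_\ell+\varepsilon_\ell\qquad(\ell\ge1).
\end{equation}
On the other hand, $g=Q_wf_\ell$ when $w$ is the last coordinate vector, so \eqref{eq:line} gives $b_\ell\le R_{\ell+1}$. Therefore $b_{\ell+1}\le\varepsilon_\ell$. Also $b_1\le R_1$ by \eqref{eq:line}.

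Total variation is invariant under bijections, so Pinsker's inequality gives $\|q_\ell-q_{\ell-1}\|_{L^1}=\|(T_\ell)_\sharp\rho-\rho\|_{L^1}\le\sqrt{2R_\ell}$, where $q_0=\rho$. Summing and using \eqref{eq:rec}, we obtain for every $\ell$
\begin{equation}\label{eq:stall}
 \|q_\ell-\rho\|_{L^1}\le\sqrt{2R_1}+\sum_{k\ge1}\big(\sqrt{2b_k}+\sqrt{2\varepsilon_k}\big)\le2\sqrt{2R_1}+0.02 .
\end{equation}

\paragraph{The constants.}
Let $m=\int c\dd\rho$. From $\int e^{ias^2}\phi(s)\dd s=(1-2ia)^{-1/2}$ and $d\ge3$ we get
\[
 |P_wc|\le200^{-1/2},\qquad |m|\le200^{-3/2}<0.001,\qquad \int c^2\dd\rho\ge\tfrac12-\tfrac12\,400^{-3/2}>0.499 .
\]
Since $f_0=(2+c)/(2+m)$ and $\Ent f\le\Var_\rho f$, we have $R_1\le1/(200\cdot1.999^2)$. Hence $\sqrt{2R_1}<0.06$, and \eqref{eq:stall} gives $\int c\dd q_\ell\le m+0.14<0.141$. In contrast,
\[
 \int c\dd\pi=\frac{2m+\int c^2\dd\rho}{2+m}>\frac{0.497}{2.001}>0.248 .
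\]
This proves the proposition for $d=r+1$.

\paragraph{Higher dimensions.}
For $d>r+1$, extend each $U^\ell$ and $T_\ell$ by the identity. The pullbacks become $\pi_\ell\otimes\rho_{d-r-1}$, and each layer is still a minimizer because it matches the chosen marginal. It remains to check \eqref{eq:greedy}. Write any rank-$r$ projection as $Ax'+Bx''$, with $x'\in\R^{r+1}$. Under both the pullback and $\rho$, the vector $x''$ is standard Gaussian and independent of $x'$. Moreover, $Ax'$ depends only on the projection of $x'$ onto $w^\perp$, for a unit vector $w\in\ker A$. By data processing, the divergence of this marginal at step $\ell$ is at most $\Ent P_wf_{\ell-1}\le R_\ell$. So \eqref{eq:greedy} still holds with $t=1$.\qed

\subsection{Proof of Proposition \ref{prop:hide}}\label{pf:hide}

Each $P_w$ is a contraction of $L^2(\rho)$, and $h$ is bounded and continuous. By Proposition \ref{prop:approx} in Appendix \ref{app:mp}, it therefore suffices to find a $\rho_r$-preserving \emph{Borel} map $S$ satisfying the stated bound.

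Let $\theta(z)=\arg(z_1+iz_2)$ and
\[
 \alpha_n(z)=\theta(z)+\exp(n|z|^2)\pmod{2\pi}.
\]
Under $\rho_r$, the angle $\theta$ is uniform and independent of $|z|$, so $\alpha_n$ is uniform. Choose a Borel map $\Gamma$ from the circle to $\R^r$ that pushes the uniform law to $\rho_r$. For example, split the binary digits of $\alpha/2\pi$ into $r$ sequences and apply $\Phi^{-1}$ to each resulting number. We show that $S=\Gamma\circ\alpha_n$ works for large $n$.

Expand $h(\Gamma(\alpha),y)=\sum_ke^{ik\alpha}\beta_k(y)$ in $L^2$ of the uniform law times $\phi$. The coefficients $\beta_k$ are bounded and continuous, and the hypotheses give $\beta_0=0$ and $\int\beta_k\phi=0$. The substitution $\alpha=\alpha_n(z)$ is an isometry into $L^2(\rho)$, so the series can be truncated uniformly in $n$ and $w$. It remains to prove that, for fixed $k\ne0$ and any unit vectors $w_n$,
\begin{equation}\label{eq:goal}
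 \|P_{w_n}F_n\|_{L^2(\rho)}\to0,\qquad F_n(z,y)=e^{ik\alpha_n(z)}\beta_k(y).
\end{equation}

Write $w_n=(\delta_np_n,u_n)$, with $p_n\in\R^r$ a unit vector and $0\le\delta_n\le1$. It is enough to prove \eqref{eq:goal} along subsequences on which
\[
 \delta_n\to\delta,\qquad p_n\to p,\qquad u_n\to u,\qquad -\tfrac1n\log\delta_n\to\lambda\in[0,\infty].
\]
Almost every $x=(z,y)$ satisfies $(z_1,z_2)\ne0$, $p\cdot z\ne0$ and $|z|^2\ne\lambda$. Since the $F_n$ are uniformly bounded, we need only show that $P_{w_n}F_n(x)\to0$ at each such point. We have
\[
 P_{w_n}F_n(x)=\int e^{ik\Psi_n(s)}a_n(s)\dd s,
\]
where
\[
 \Psi_n(s)=\exp\big(n|z+s\delta_np_n|^2\big),\qquad a_n(s)=e^{ik\theta(z+s\delta_np_n)}\,\beta_k(y+su_n)\,\phi(s+w_n\cdot x).
\]
By dominated convergence, $a_n$ tends in $L^1(\R)$ to the function $a$ defined by the limiting parameters. We may therefore replace $a_n$ by $a$. The phase $\Psi_n$ is convex, and
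\[
 \Psi_n'(s)=2n\delta_n\,(p_n\cdot z+s\delta_n)\exp\big(n|z+s\delta_np_n|^2\big).
\]

\emph{Case $|z|^2<\lambda$.} Here $\lambda>0$, so $\delta=0$ and $u=\pm1$. Moreover $\Psi_n'\to0$ locally uniformly. The modulus of the integral therefore tends to $|\int a|=|\int\beta_k\phi|=0$.

\emph{Case $|z|^2>\lambda$.} For all but at most one $s$ we have $p\cdot z+s\delta\ne0$. For these $s$ we also have $|z+s\delta p|^2>\lambda$: this is the assumption if $\delta=0$, and otherwise $\lambda=0$. Hence $|\Psi_n'(s)|\to\infty$ for almost every $s$.

Fix a bounded interval $I$ and $M>0$. The measure of $I\cap\{|\Psi_n'|<M\}$ tends to zero. The rest of $I$ consists of at most two intervals, on which $\Psi_n'$ is monotone and $|\Psi_n'|\ge M$. On each of them, integration by parts bounds the modulus of $\int e^{ik\Psi_n}$ by $4/M$; this is van der Corput's first-derivative test \cite[Chapter~VIII]{stein}. As $M$ is arbitrary, $\int_Ie^{ik\Psi_n}\to0$. Step functions are dense in $L^1(\R)$, so $\int e^{ik\Psi_n}a\to0$.

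This proves \eqref{eq:goal}.\qed

\section{Triangular maps}\label{app:tri}

We recall the Knothe--Rosenblatt construction \cite[Chapter~1]{villani}. Let $f$ be admissible on $\R^r$ in the sense of Appendix \ref{pf:counter}; an example is $f\propto e^\psi$ with $\psi\in C_c^\infty$. Under $f\rho_r$, the conditional density of $x_i$ given $x_{<i}=y$ has the form $g_i(y,\cdot)\phi$. Here $g_i$, a ratio of successive Gaussian averages of $f$, is tame and lies between positive constants. Define $\kappa_i$ and $\tau$ by
\begin{equation}\label{eq:kr}
 \int_{-\infty}^{\kappa_i(y,z)}g_i(y,s)\phi(s)\dd s=\Phi(z),\qquad \tau_i(z_1,\dots,z_i)=\kappa_i(\tau_1,\dots,\tau_{i-1},z_i).
\end{equation}
By the implicit function theorem, $\kappa_i$ is smooth, and it is a bijection of $\R$ in its last variable with positive derivative. So $\tau$ is a smooth diffeomorphism, and $\tau_\sharp\rho_r=f\rho_r$. This is all that Proposition \ref{prop:one} uses. To keep every layer of the counterexample smooth, we also need a growth estimate.

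\begin{proposition}\label{prop:tame}
If $f$ is admissible, then $\tau$ is tame.
\end{proposition}

\begin{proof}
It suffices to treat one $\kappa=\kappa_i$, with $g=g_i$. Put $A=\phi(z)/\phi(\kappa)$. By \eqref{eq:kr} and the bounds on $g$, the quantities $\Phi(-|\kappa|)$ and $\Phi(-|z|)$ are comparable up to constants. Since $\Phi(-|x|)$ is comparable to $\phi(x)/(1+|x|)$, we get $A\le C(1+|z|)$. Thus $A$ and $\kappa^2=z^2+2\log A$ grow at most polynomially.

Next put $B(y,x)=\phi(x)^{-1}\int_{-\infty}^x\nabla_yg(y,s)\phi(s)\dd s$. The integral over the whole line vanishes, so
\[
 B(y,x)=\mp\int_0^\infty\nabla_yg(y,x\pm s)\,e^{-|x|s-s^2/2}\dd s\qquad\text{for }\pm x\ge0 .
\]
Hence $B$ and its $y$-derivatives grow at most polynomially. The identity $\partial_xB=\nabla_yg+xB$ then shows that $B$ is tame. Finally,
\[
 \partial_z\kappa=\frac{A}{g(y,\kappa)},\qquad\nabla_y\kappa=-\frac{B(y,\kappa)}{g(y,\kappa)},\qquad\nabla A=A\,(\kappa\nabla\kappa-z\nabla z).
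\]
By induction, every derivative of $\kappa$ is a tame function of $(y,z,\kappa,A)$, and so grows at most polynomially.
\end{proof}

\section{Measure-preserving maps}\label{app:mp}

The following approximation result is known, as is its proof by permuting small cubes; see Brenier and Gangbo \cite{bg}. We give the argument in the form we need.

\begin{proposition}\label{prop:approx}
Let $r\ge2$. Every Borel map $\sigma:\R^r\to\R^r$ with $\sigma_\sharp\rho_r=\rho_r$ is a limit in $\rho_r$-probability of $\rho_r$-preserving $C^\infty$ diffeomorphisms, each equal to the identity outside a compact set.
\end{proposition}

\begin{proof}
Applying $\Phi$ to each coordinate, we may work on $(0,1)^r$ with Lebesgue measure. Partition it into grid cubes $A_j$ of diameter less than $\varepsilon$. Choose compact sets $K_j\subset\sigma^{-1}(A_j)$ with $|K_j|<|A_j|$ and $\sum_j|K_j|>1-\varepsilon$. In a sufficiently fine subgrid, no cell meets two of the $K_j$, and the cells meeting $K_j$ have total volume at most $|A_j|$. So some permutation of the cells sends every cell meeting $K_j$ into $A_j$, for all $j$. Any map that moves cells according to this permutation is within $\varepsilon$ of $\sigma$ on $\bigcup_jK_j$.

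It remains to realize the permutation, outside a set of arbitrarily small volume, by a compactly supported volume-preserving diffeomorphism. The exceptional volumes at most add under composition, so it suffices to exchange two cells with a common face. After an affine change of variables, these are the halves $x_1<0$ and $x_1>0$ of $(-1,1)^r$.

Let $N=(x_1^{2p}+x_2^{2p})^{1/p}$ for a positive integer $p$. On the punctured plane, the orbits of the vector field $(-\partial_2N,\partial_1N)$ are the level curves of $N$, which are closed and centrally symmetric. The flow commutes with multiplication by nonzero scalars. Hence there is a single time $\omega$ at which it equals $-\mathrm{id}$. For $\chi\in C_c^\infty\big((0,1)\times(-1,1)^{r-2}\big)$, the field
\[
 \omega\,\chi(N,x_3,\dots,x_r)\,(-\partial_2N,\partial_1N,0,\dots,0)
\]
is smooth, divergence free, and compactly supported in $(-1,1)^r$. Its flow conserves $N,x_3,\dots,x_r$, so its time-one map changes the sign of $(x_1,x_2)$ wherever $\chi=1$. For large $p$ and suitable $\chi$, this happens outside a set of arbitrarily small volume.
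\end{proof}

\end{document}
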